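# Structure Learning of Bayesian Networks below the Logarithmic Parent Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many parents a node can have in a Bayesian network that is optimal for the MDL or AIC score on $N$ instances. De Campos, Zeng and Ji proved a bound of $O(\log N)$. Its best known form for MDL is $\log N-\log\log N+O(1)$, which parity data attain. We pass this barrier in two settings. First, if an arbitrary data set is perturbed by random noise of any fixed rate, then with high probability the MDL bound falls to $\log N-\frac32\log\log N+O(1)$, and this is optimal up to the additive constant. Second, if the learner may add hidden variables, then the order of growth changes: for both scores and every data set, complete or not, a node with $r$ states has at most $\log r+O(\sqrt{\log N})$ parents. The second result rests on a construction that replaces any large probability table, with negligible error, by a network with fewer parameters than the table.

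## 1. Introduction

A Bayesian network (BN) describes a joint distribution through a directed acyclic graph (DAG) and one conditional probability table per node. The graph is commonly learned by maximizing a penalized likelihood, such as the *minimum description length* (MDL, or BIC) or the *Akaike Information Criterion* (AIC). Exact methods start from a cache of candidate parent sets, and the largest possible number of parents is the exponent in the size of that cache.

De Campos, Zeng and Ji (2009) showed that a parent set with at least $N$ configurations is never worth extending, so optimal networks have $O(\log N)$ parents per node. For MDL, a logarithmic bound goes back to Bouckaert (1994). Tian (2000), building on Suzuki (1996), obtained $\log N-\log\log N+O(1)$. De Campos et al. (2018) refined the additive term using the entropies of the variables, which changes it only by a constant for binary variables that are not nearly constant. As a statement about all complete data sets and graphs on the observed variables, Tian's bound cannot be improved (Section 2). A better bound in terms of $N$ must therefore exclude some data sets or admit more graphs, and we treat both options.

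The first part of the paper keeps the usual graphs and follows smoothed analysis (Spielman & Teng, 2004). An adversary chooses the data, and each entry is then replaced at random with probability $\delta$. We prove that the MDL cache holds only sets of size at most $\log N-\frac32\log\log N+\frac12\log(1/\delta)+7$. For fixed $\delta$ we give a matching lower bound for the optimal DAG itself.

The second part assumes nothing about the data and admits hidden variables, as in Friedman (1997). Hidden variables are known to save parameters for suitably structured distributions (Binder et al., 1997). Arbitrary tables can be approximated with hidden units (Montúfar, 2015), but a dimension count prevents any fixed network from approximating all of them arbitrarily well with fewer parameters. We show that a network chosen for the table at hand does save parameters, at a precision fine enough to preserve the likelihood, once the table has $2^{C\sqrt{\log N}}$ rows. To our knowledge this gives the first sublogarithmic parent bound for these scores. Yarotsky (2018) also beats a dimension count by a discontinuous encoding, for neural networks and by a different method.

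## 2. Bayesian networks

Let $X_1,\dots,X_n$ be categorical variables and let $D=\{D_1,\dots,D_N\}$ be a data set, with $N\ge8$. A *structure* $\mathcal G$ is a DAG on these variables. When hidden variables are allowed, it may have finitely many further categorical nodes. Node $X_i$ has $r_i\ge2$ states, and its parent set $PA_i$ has $q_i$ configurations. We write $\log$ for the base-two logarithm and $\ln$ for the natural one. The score is

$$s(\mathcal G)=\max_\theta\sum_{u=1}^N\ln p_\theta(D_u)-W\,t(\mathcal G),\qquad t(\mathcal G)=\sum_i q_i(r_i-1),$$

with $W=\frac12\ln N$ for MDL and $W=1$ for AIC. In both cases $W\ge1$. Hidden and missing values are summed out in $p_\theta(D_u)$, and $t$ counts the parameters of all nodes, hidden ones included. A structure is *optimal* if it maximizes $s$.

With complete data and no hidden variables, $s(\mathcal G)=\sum_i s_i(PA_i)$, where $s_i(J)=L_i(J)-Wt_i(J)$. Here $L_i(J)$ is the maximized log-likelihood of $X_i$ given $J$, and $t_i(J)=q(J)(r_i-1)$, with $q(J)$ the number of configurations of $J$. The *cache* of $X_i$ consists of the sets $J$ that score at least as well as all their subsets. Deleting arcs creates no cycle, so optimal structures use only cached sets.

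For complete data the next lemma is due to Tian (2000). The proof below does not need decomposability.

**Lemma 1** *In an optimal structure, with or without hidden variables and missing values, every node satisfies $(q_i-1)(r_i-1)W\le N\ln r_i$. In particular $q_i\le N+1$. The same holds for every cached parent set.*

**Proof.** Delete the arcs into $X_i$ and give it the uniform distribution. Each configuration of all nodes keeps at least a fraction $1/r_i$ of its probability, and hence so does each instance. The log-likelihood falls by at most $N\ln r_i$, while the penalty falls by $(q_i-1)(r_i-1)W$. The second claim follows from $\ln r_i\le r_i-1$. □

To see that the lemma is tight, take $k+1$ binary variables and list every vector of even parity equally often. Any $k$ of the variables are independent and uniform. A node therefore gains $N\ln2$ by taking all the others as parents, and nothing from any smaller set. So every optimal DAG on these variables has a node with $k$ parents as soon as $(2^k-1)W<N\ln2$.

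## 3. Noisy data

This section concerns MDL with complete data and no hidden variables. Fix any *clean* data set with $N$ rows, a rate $0<\delta\le1$, and a distribution $\nu_Y$ on the states of each variable $Y$. To obtain $D$, replace each entry, independently with probability $\delta$, by a fresh draw from the distribution of its column. Let $P$ be the law of a uniformly chosen clean row after this noise, and let $H$ denote entropy under $P$, in nats.

### 3.1. The value of one parent

In the parity example each parent carries a full bit of information given the others. After noise, the average parent carries only $O(1/\sqrt{\delta k})$. The computation resembles the Margulis–Russo formula (Russo, 1981) and the usual bound on the total influence of a monotone function.

**Lemma 2** *If $J$ is a parent set of $X_i$ with $k\ge1$ elements, then*

$$\frac1k\sum_{Y\in J}H(X_i\mid J\setminus\{Y\})\le H(X_i\mid J)+\frac{2+\ln r_i}{\sqrt{\delta k}}.$$

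**Proof.** Let $(x,y)$ be the values of $(X_i,J)$ in a row drawn from $P$, and let $U\subseteq J$ be the set of parents that were replaced. Put $\phi(x,y)=-\ln P(x\mid y)$, so that $E\phi=H(X_i\mid J)$. Since $\Pr(\phi>z)\le\min(1,r_ie^{-z})$, integration gives

$$E\phi^2\le\ln^2r_i+2\ln r_i+2\le(2+\ln r_i)^2.$$

Let $y^Y$ be $y$ with coordinate $Y$ replaced by a new draw from $\nu_Y$. It lies in the support of $P$ because $\delta>0$. Averaging $P(\cdot\mid y^Y)$ over the new draw gives a distribution for $X_i$ that depends only on $J\setminus\{Y\}$. The inequalities of Gibbs and Jensen then give

$$H(X_i\mid J\setminus\{Y\})\le E\,\phi(x,y^Y).$$

Now choose $Y$ uniformly in $J$. The set of replaced parents in $y^Y$ is $U'=U\cup\{Y\}$. The law of $(x,y^Y)$ given $U'=V$ equals that of $(x,y)$ given $U=V$. For $|V|=v\ge1$,

$$\Pr(U'=V)=\frac vk\left(\delta^v(1-\delta)^{k-v}+\delta^{v-1}(1-\delta)^{k-v+1}\right)=\frac v{\delta k}\Pr(U=V),$$

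and $U'$ is never empty. Hence, by Cauchy–Schwarz,

$$E\,\phi(x,y^Y)-E\phi=E\left[\phi\cdot\left(\frac{|U|}{\delta k}-1\right)\right]\le\sqrt{E\phi^2}\,\sqrt{\frac{1-\delta}{\delta k}}.\qquad\square$$

### 3.2. The size of the cache

We use the inequality of McDiarmid (1989). If a function $F$ of $m$ independent arguments changes by at most $c$ when one argument changes, then each of $F-EF$ and $EF-F$ exceeds $\Delta$ with probability at most $\exp(-2\Delta^2/(mc^2))$.

Put $\Delta=N/\ln^2N$. Call $D$ *typical* if, for all $i$ and all $J$ with $q(J)\le2N$,

$$-\Delta\le L_i(J)+NH(X_i\mid J)\le2t_i(J)+\Delta.\tag{1}$$

**Lemma 3** *If $N$ exceeds an absolute constant and $\ln n\le N/\ln^8N$, then $D$ is typical with probability at least $1-1/N$.*

**Proof.** Evaluating the likelihood at the table $P(x\mid y)$ gives $EL_i(J)\ge-NH(X_i\mid J)$.

For the other direction, let $\psi(z)=z\ln z$. In terms of the counts in $D$,

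$$L_i(J)=\sum_{x,y}\psi(n_{xy})-\sum_y\psi(n_y).$$

Replacing every count by its mean turns this expression into $-NH(X_i\mid J)$. A count $Z$ with mean $\mu>0$ is a sum of independent indicators, so

$$0\le E\psi(Z)-\psi(\mu)=E[Z\ln(Z/\mu)]\le E[Z(Z/\mu-1)]=\operatorname{Var}(Z)/\mu\le1.$$

Thus $EL_i(J)+NH(X_i\mid J)\le r_iq(J)\le2t_i(J)$.

The increments of $\psi$ on $\{0,\dots,N\}$ lie in $[0,1+\ln N]$. Changing one row therefore changes $L_i(J)$ by at most $2(1+\ln N)\le4\ln N$. So (1) fails for a given pair $(i,J)$ with probability at most $2\exp(-N/(8\ln^6N))$. There are at most $n^{1+\log(2N)}=\exp(O(N/\ln^7N))$ pairs, and a union bound finishes the proof. □

**Theorem 1** *Let the score be MDL, let $N$ exceed an absolute constant, and let $\ln n\le N/\ln^8N$. For every clean data set, the following holds with probability at least $1-1/N$: whenever*

$$q(J)\sqrt{\delta|J|}>\frac{32N}{\ln N},$$

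*neither $J$ nor any superset of it belongs to a cache or is a parent set of an optimal structure.*

**Proof.** Suppose that $D$ is typical and $W\ge8$. Let $J$ be in the cache of $X_i$, with $k=|J|\ge1$. By Lemma 1, (1) applies to $J$ and its subsets. By Lemma 2, some $Y\in J$ can be removed at an entropy cost of at most $(2+\ln r_i)/\sqrt{\delta k}$. Removing it saves at least half of the penalty, and $J$ is cached, so

$$\frac W2t_i(J)\le L_i(J)-L_i(J\setminus\{Y\})\le\frac{(2+\ln r_i)N}{\sqrt{\delta k}}+2t_i(J)+2\Delta.$$

We have $2t_i(J)\le\frac W4t_i(J)$. Since $k\le\log(2N)$, we also have $2\Delta\le N/\sqrt k$. Finally, $3+\ln r_i\le4(r_i-1)$. Together these give

$$q(J)\sqrt{\delta k}\le16N/W=32N/\ln N.$$

The left side increases with $J$, which covers the supersets. □

**Corollary 1** *On the event of Theorem 1, every cached set has at most*

$$k^*=\log N-\tfrac32\log\log N+\tfrac12\log(1/\delta)+7$$

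*elements. Each cache therefore has at most $\sum_{k\le k^*}\binom{n-1}k$ entries.*

**Proof.** Let the set have $k$ elements. If $k<\frac12\log N$, the claim is immediate for large $N$. Otherwise substitute $k\ge\frac12\log N$ on the right of $2^k\le32N/(\sqrt{\delta k}\,\ln N)$, and use $32\sqrt2/\ln2<2^7$. □

## 4. Hidden variables

The data are now arbitrary and may have missing values. Structures may contain hidden variables. It makes no difference whether these must be binary, because we only add binary ones.

A *gadget* is a network of binary nodes with designated inputs, which have no tables, and one output. Its *cost* is its number of parameters. A Boolean gate with two inputs is a node of cost four. We use the theorem of Lupanov (1958) that every Boolean function of $m$ bits has a circuit of $O(2^m/m)$ such gates.

The plan is to leave some entries of a large table unstored and to recover them as weighted sums of stored entries. The choice of summands is recorded in the arcs of the gadget, for which the score does not charge.

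### 4.1. Weighted sums

A *dyadic interval* has the form $[a2^{-b},(a+1)2^{-b})$ with integers $a,b$. The next lemma uses a Frostman-type condition and the Fourier averaging argument from Kaufman's (1968) proof of the projection theorem.

**Lemma 4** *Let $h\ge2$ be an integer, $g=16h$ and $R=2^{10h}$. Let $\mu_1,\dots,\mu_g$ be probability measures on $[0,1]$ with $\mu_j(I)\le|I|^{1/h}$ for every dyadic interval $I$. Then there are $u_1,\dots,u_g\in[0,1]$ such that every real number is congruent modulo $1/R$ to some sum $\sum_ju_ja_j$, with each $a_j$ in the closed support of $\mu_j$.*

**Proof.** A closed interval of length $2\rho$ is covered by two dyadic intervals of length at most $4\rho$. So independent $a,a'\sim\mu_j$ satisfy

$$\Pr(|a-a'|\le\rho)\le2(4\rho)^{1/h}\le4\rho^{1/h}.$$

Let $\hat\mu_j(\xi)=Ee^{2\pi\mathrm i\xi a}$. For $|\xi|\ge R$, splitting at $\rho=|\xi|^{-1/2}$ gives

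$$\int_0^1|\hat\mu_j(u\xi)|^2du\le E\min\left(1,\frac1{|\xi||a-a'|}\right)\le5|\xi|^{-1/(2h)}\le|\xi|^{-1/(4h)}.$$

Take the $u_j$ independent and uniform on $[0,1]$. By Cauchy–Schwarz,

$$E\prod_j|\hat\mu_j(u_j\xi)|\le|\xi|^{-g/(8h)}=\xi^{-2}.$$

The sum of $\xi^{-2}$ over the nonzero multiples $\xi$ of $R$ is less than one. We can therefore fix the $u_j$ so that the sum of $\prod_j|\hat\mu_j(u_j\xi)|$ over these $\xi$ is less than one.

These products are the absolute values of the nonconstant Fourier coefficients of the law of $\sum_ju_ja_j$ modulo $1/R$, for independent $a_j\sim\mu_j$. That law thus has a continuous and strictly positive density. Its support is the image of the compact product of the supports, so this image is the whole circle. □

### 4.2. Compressing a table

**Lemma 5** *There are constants $h_0$ and $C_1$ with the following property. Let $h\ge h_0$ be a power of two, $\varepsilon=2^{-h^2}$ and $q\ge2^{C_1h}$. For every $f:\{0,\dots,q-1\}\to[0,1]$ there is a gadget of cost at most $(1-4^{-h})q$ which, given $z$ in binary, outputs 1 with a probability within $2\varepsilon$ of $f(z)$.*

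**Proof.** Let $A$ be a positive integer constant, to be fixed at the end. Take $g$ and $R$ from Lemma 4, and put

$$T=4^h,\qquad B=\lceil q/T\rceil,\qquad K=Ag,\qquad M=8gR.$$

Choose $C_1=48A+2$, so that $B\ge8^K\ge T$. Choose $h_0\ge2$ so that $h\ge h_0$ implies $2^h/(2h^2)\ge A$ and $2gh^4\le B/2$. No constant hidden in $O(\cdot)$ below depends on $A$.

*Blocks.* Pad $f$ arbitrarily to $BT$ entries and cut it into $B$ consecutive blocks of length $T$. An input then consists of a block number and an offset of $2h$ bits. Call the dyadic intervals of length $\varepsilon$ in $[0,1)$ *cells*. Move each value to the nearest midpoint of a cell other than the first and the last. This changes it by at most $3\varepsilon/2$.

If most values of a block exceed $1/2$, *flip* the block by replacing each value $v$ with $1-v$. The gadget will undo this by negating its output. From now on, values are the rounded and flipped ones.

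At least half of the values of a block lie in $[\varepsilon,1/2)$. So some dyadic interval $[\lambda,2\lambda)$ with $\varepsilon\le\lambda\le1/4$ contains at least $T/(2h^2)$ of them. Let $\#I$ count the entries of the block with value in $I$. Among the dyadic $I\subseteq[\lambda,2\lambda)$ with $|I|\ge\varepsilon$, choose one that maximizes $\#I/|I|^{1/h}$. Write it as $I=[c,c+\ell)$ and call it the *interval of the block*. Comparison with $[\lambda,2\lambda)$ gives

$$\#I\ge\varepsilon^{1/h}\,T/(2h^2)=2^h/(2h^2)\ge A.$$

Define a measure $\mu$ for the block as follows. Pick one of these $\#I$ entries uniformly, pick a uniform point of its cell, and rescale $I$ to $[0,1)$. Then $\mu(I')\le|I'|^{1/h}$ for all dyadic $I'$. For intervals at least as long as a rescaled cell, this is the maximality of $I$. For shorter ones it follows because $\mu$ is uniform within each cell.

*Groups.* The *type* of a block is $(\lambda,\ell)$, and there are at most $h^4$ types. Form as many disjoint groups of $2g$ blocks of equal type as possible. At most $2gh^4\le B/2$ blocks remain. In each group, call $g$ blocks *donors* and the other $g$ *receivers*.

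In each receiver, select $A$ entries with values in its interval, and call them *targets*. There are $K$ targets per group and at least $AB/4$ in all. Entries that are neither targets nor in a donor are *plain*.

*Recovering a target.* Fix a group, with donor intervals $[c_j,c_j+\ell)$. Apply Lemma 4 to the measures of its donors, and put

$$w_j=\frac{u_j}{4g},\qquad\omega=2\ell+\sum_jw_j.$$

For a receiver with interval $[c,c+\ell)$, put $\beta=c-\ell/4-\sum_jw_jc_j$. We have $\sum_jw_j\le1/4$ and $\ell\le\lambda\le1/4$, and all these intervals lie in $[\lambda,2\lambda)$. Hence

$$\beta\ge\lambda-\frac\lambda4-\frac\lambda2>0,\qquad\beta+\omega\le(c+\ell)+\ell+\frac14\le1.\tag{2}$$

Let $x$ be the value of a target in this receiver. For any $a_j\in[0,1]$,

$$x-\beta-\sum_jw_j(c_j+\ell a_j)=x-c+\frac\ell4-\frac\ell{4g}\sum_ju_ja_j\ \in\ \left[0,\frac{5\ell}4\right).$$

By Lemma 4 we may choose the $a_j$ in the supports so that this number is an integer multiple of $\ell/(4gR)=2\ell/M$. Each $c_j+\ell a_j$ is then within $\varepsilon/2$ of the value $v_j$ of some entry of donor $j$. We say that the target *requests* that entry. For some integer $0\le m<M$ we obtain

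$$\Big|x-\Big(\beta+\frac{2\ell m}M+\sum_jw_jv_j\Big)\Big|\le\frac\varepsilon8.\tag{3}$$

*The gadget.* It has six parts.

1. **Control.** A circuit maps the block number to a record. The record holds the role of the block, whether it was flipped, its position in its group, and the number of plain entries in earlier blocks. For a receiver it also holds the offsets and the integers $m$ of its targets. This makes $O(\log q+Ah)=O(\log B)$ bits, so Lupanov's theorem gives cost $O(B)$.

   A further circuit, of size polynomial in $\log B$, reads the record and the offset and decides which kind of entry is asked for. For a plain entry it computes the rank among all plain entries. For a target it computes $m$ and the number $\sigma\in\{1,\dots,K\}$ of the target within its group. It also compares $m$ with an integer made of $\log M$ fair coins, producing a *correction bit* of mean $m/M$.

2. **Address lines.** For each $p\in\{1,\dots,2h\}$ and $\pi\in\{0,1\}^K$ there is a node $Z_{p,\pi}$. It equals $\pi_\sigma$ if the input is a target, and bit $p$ of the offset otherwise. All groups share these nodes. Their total cost is $O(hK2^K)=O(B)$.

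3. **Donors.** Each donor is one node with $2h$ parents, and its table holds the $T$ values of the block. Its $p$-th parent is $Z_{p,\pi}$, where $\pi_\sigma$ is bit $p$ of the offset that target $\sigma$ of its group requests from it. If the input lies in this block, the mean of the node is the value asked for. If the input is a target of its group, the mean is the requested value $v_j$.

4. **Receivers.** Each group has a chain of $g$ nodes that starts from the correction bit. Node $j$ copies donor $j$ with probability $w_j/(2\ell+w_1+\dots+w_j)$, and otherwise copies its predecessor. On a target of the group, the last node has mean $(2\ell m/M+\sum_jw_jv_j)/\omega$.

   Each receiver has one node, whose parent is the end of the chain. It equals 1 with probability $\beta$ if the parent is 0, and with probability $\beta+\omega$ otherwise. By (2) this is a valid table. On a target of the receiver, its mean is the approximation in (3). This part costs $O(B)$.

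5. **Plain entries.** These are stored, in order of rank, in nodes with $T$ parameters each, whose parents are the $2h$ lowest bits of the rank. Fewer than $T$ parameters are unused.

6. **Output.** A multiplexer selects the appropriate donor, receiver or plain node, using the block number or the high bits of the rank. The result is negated if the block was flipped. This costs $O(B)$.

On every input the error is at most $3\varepsilon/2+\varepsilon/8<2\varepsilon$.

*Cost.* Parts 3 and 5 spend one parameter per entry that is not a target, plus at most $T$. The other parts cost at most $C_0B$, for an integer $C_0$ independent of $A$. Fix $A=4(C_0+3)$. Since $BT\le q+T$ and $T\le B$, the total is at most

$$BT-\frac{AB}4+T+C_0B\le q+2T-3B\le q-B\le(1-4^{-h})q.\qquad\square$$

### 4.3. The number of parents

**Theorem 2** *There is an absolute constant $C$ such that the following holds for MDL and AIC and every data set with $N\ge8$ instances, complete or not. If hidden variables are allowed and some node $X_i$ of $\mathcal G$, observed or hidden, has at least*

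$$\log r_i+C\sqrt{\log N}$$

*parents, then $\mathcal G$ is not optimal.*

**Proof.** Suppose that $\mathcal G$ is optimal, with maximizing parameters $\theta$. Write $r=r_i$, $q=q_i$ and $k=|PA_i|$. By Lemma 1, $r<2^k\le q\le N+1$.

Let $h$ be the least power of two with $h\ge h_0$ and $\varepsilon=2^{-h^2}\le1/(4N^3)$. Then $h=O(\sqrt{\log N})$. For any prescribed constant $C_2\ge C_1$, a large enough $C$ therefore gives

$$q\ge2^k\ge r2^{C_2h}.\tag{4}$$

We replace the arcs into $X_i$ by new binary hidden nodes placed between $PA_i$ and $X_i$. This keeps the graph acyclic. There are three stages.

The first stage computes the index $z\in\{0,\dots,q-1\}$ of the parent configuration. Each parent gets $\lceil\log q\rceil$ deterministic children, which spell its term in the mixed-radix expansion of $z$, and a circuit adds the terms. A parent has at most $q2^{1-k}$ states, and $k\le\log q\le h^2$. So this stage costs $O(h^42^{-k}q)$.

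The second stage has one gadget of Lemma 5 for each state $x\in\{1,\dots,r-1\}$, built for

$$f_x(z)=\frac{\theta(x\mid z)}{\sum_{x'\ge x}\theta(x'\mid z)},$$

with $0/0=0$. Given $z$, the gadgets are independent. Let $\tilde X$ be the first $x$ whose gadget outputs 1, or $r$ if there is none. With exact gadgets, $\tilde X$ would have law $\theta(\cdot\mid z)$. Put $\eta=1/(2N)$. By coupling the gadgets one at a time, the actual law is within total variation $2\varepsilon r\le\eta/r$ of $\theta(\cdot\mid z)$.

The third stage computes $\tilde X$ in binary and makes these $\lceil\log r\rceil$ bits the parents of $X_i$. The node $X_i$ copies $\tilde X$ with probability $1-\eta$ and is uniform otherwise. This stage, including the new table of $X_i$, costs $O(r^2)$.

After the new nodes are summed out, the probability of $x$ given $z$ is at least

$$(1-\eta)\left(\theta(x\mid z)-\frac\eta r\right)+\frac\eta r\ge(1-\eta)\,\theta(x\mid z).$$

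All other tables are unchanged. Every instance thus keeps at least a fraction $1-\eta$ of its probability. Since $(1-\eta)^N\ge1/2$, the log-likelihood falls by at most $\ln2$.

The old table cost $(r-1)q$. By (4), its replacement costs at most

$$(r-1)q\left(1-4^{-h}+O(h^42^{-C_2h})\right),$$

which is strictly less when $C_2$ is a large enough constant. Costs are integers, so the penalty falls by at least $W\ge1>\ln2$. The new structure has a higher score, a contradiction. □

**Corollary 2** *Suppose that the observed variables have a bounded number of states and binary hidden variables are allowed. Then every node of every optimal structure has $O(\sqrt{\log N})$ parents, and its table has $2^{O(\sqrt{\log N})}=N^{o(1)}$ entries.*

**Proof.** Apply Theorem 2 to each node. All nodes have a bounded number of states. □

For hidden variables, Geiger et al. (1996) propose to penalize the dimension of the model instead of $t$. The dimension equals $t$ without hidden variables and never exceeds $t$. So a structure without hidden variables that has as many parents as in Theorem 2 is beaten under that penalty too.

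## 5. Lower bounds

We first show that Corollary 1 is optimal up to its additive constant, even for the optimal DAG. The data come from a random code. The two estimates on the code are standard, namely soft covering (Han & Verdú, 1993) and threshold decoding (Shannon, 1957), and we include their proofs.

**Theorem 3** *Fix $0<\delta<1$, and let the variables be binary with uniform replacement noise. For infinitely many $N$ there is a clean data set with $O(\log N)$ variables such that, with probability at least $1-1/N$, every MDL-optimal structure without hidden variables has a node with at least $\log N-\frac32\log\log N-O(1)$ parents. The constants depend only on $\delta$.*

**Proof.** The noise flips each bit with probability $p=\delta/2$. Let $H_2$ be the binary entropy in nats, and put $\kappa=\ln2-H_2(p)$, so that $0<\kappa<\ln2$. Fix $\gamma>0$ with

$$4\gamma\ln2\le\kappa/8,\qquad p+4\gamma\le1/2,\qquad H_2(p+4\gamma)\le H_2(p)+\kappa/4.$$

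Let $M$ be a large power of two. Put $m=\lceil(\ln M)/\kappa\rceil$, $n=3m$ and $m_\pm=m\pm\lceil c\sqrt m\rceil$, for a large constant $c$. Draw $M$ independent uniform words from $\{0,1\}^n$, and let $P$ be the law of a uniformly chosen word after noise.

*The code.* For a set $S$ of coordinates, put $\Lambda_S(z,y)=2^{|S|}\Pr(y_S\mid z_S)$, the probability referring to the noise. If $y$ is a noisy copy of $z$, then $\ln\Lambda_S$ is a sum of $|S|$ independent bounded terms of mean $\kappa$. For large $c$ and $m$, Chebyshev's inequality gives

$$\Pr(\Lambda_S>\gamma^2M)\le\gamma\ \text{ if }|S|=m_-,\qquad\Pr(\Lambda_S\le M/\gamma)\le\gamma\ \text{ if }|S|=m_+.\tag{5}$$

If instead $z$ is uniform and independent of $y$, then $E\Lambda_S=1$.

Let $|S|=m_-$. The density of the marginal $P_S$ relative to the uniform law is the average of $\Lambda_S(z,y)$ over the words $z$. Take $y$ uniform, and split each term according to whether it exceeds $\gamma^2M$. The average of the small parts has variance at most $\gamma^2$. The average of the large parts has mean at most $\gamma$, by (5). Hence the expected $\ell_1$ distance of $P_S$ from uniform is at most $3\gamma$. One word affects this distance by at most $2/M$. By McDiarmid's inequality, all these distances are at most $4\gamma$, except with probability $2^ne^{-\gamma^2M/2}=o(1)$.

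Next let $S^*$ be the first $m_+$ coordinates. Decode $y$ to the unique word with $\Lambda_{S^*}>M/\gamma$, if there is one. By (5) and Markov's inequality, the expected error probability is at most $2\gamma$. So it is at most $4\gamma$ for at least half of the codes. Fix a code with both properties.

*An entropy gap.* Put $\mathcal H(\mathcal G)=\frac1n\sum_iH(X_i\mid PA_i)$. Any prediction of a variable from fewer than $m_-$ others errs with probability at least $1/2-2\gamma$. Since $H_2(x)\ge2\ln2\cdot\min(x,1-x)$,

$$\mathcal H(\mathcal G)\ge\ln2-\kappa/8\quad\text{if all nodes have fewer than }m_-\text{ parents}.\tag{6}$$

Let $\mathcal G^*$ have $S^*$ as its roots and as the parent set of every other node. Decoding predicts each of the other nodes with error at most $p+4\gamma$, and they make up at least half of all nodes. Fano's inequality gives

$$\mathcal H(\mathcal G^*)\le\ln2-3\kappa/8.\tag{7}$$

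*The sample size.* Consider $N=2^a$ for the integers $a$ from $a_0=m_--1$ to $a_1=m_++\lceil\sqrt m\rceil$. Since $\kappa<\ln2$, each such $N$ is a multiple of $M$ when $m$ is large. Let the clean data list every word $N/M$ times. Then $P$ is the same for all $a$, and Lemma 3 applies.

Among the structures that are optimal for at least one typical data set of size $2^a$, let $\mathcal G_a$ minimize $t$. By Lemma 1 its nodes have at most $a$ parents. Let $W_a$ be the MDL weight for this size, and put $\tau_a=W_at(\mathcal G_a)/(n2^a)$. Let $\mathcal G$ have at most $a+1$ parents per node. Then (1), the optimality of $\mathcal G_a$ and $W_a\ge2$ give

$$\mathcal H(\mathcal G_a)\le\mathcal H(\mathcal G)+\frac{W_at(\mathcal G)}{n2^a}+O(m^{-2}).$$

For $a<a_1$ take $\mathcal G=\mathcal G_{a+1}$, which makes the middle term at most $2\tau_{a+1}$. For $a=a_1$ take $\mathcal G=\mathcal G^*$, which makes it $O(m2^{-\sqrt m})$. Adding these $O(\sqrt m)$ inequalities and using (6) and (7), we get

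$$\kappa/4\le2\sum_{a_0<a\le a_1}\tau_a+o(1).$$

So $\tau_a=\Omega(m^{-1/2})$ for some $a$. For $N=2^a$ we have $m=\Theta(\log N)$, and every structure that is optimal on typical data has $t/n=\Omega(N/\log^{3/2}N)$. Some node has a table at least this large, and a binary node with $k$ binary parents has $2^k$ parameters. Letting $M$ grow gives infinitely many $N$. □

With hidden variables our lower bound does not match Theorem 2. It does show that the term $C\sqrt{\log N}$ cannot be replaced by a constant.

**Theorem 4** *For MDL or AIC and every large $N$, there is a complete binary data set for which some optimal structure, with hidden variables allowed, has a binary node with at least $\log\log N-\log\log\log N-O(1)$ parents.*

**Proof.** Take $n$ binary variables with $d=2^n-1\le\log N$, and put $\rho=N^{-1/4}$. A complete DAG on them has $d$ parameters and fits the empirical distribution $\hat p$ exactly. A better structure must have $t\le d-1$ and represent some $p$ with $N\cdot\mathrm{KL}(\hat p\,\|\,p)\le dW$. By Pinsker's inequality, $p$ is within total variation $\rho$ of $\hat p$.

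Such a structure has at most $d$ nodes, $d$ arcs and $d$ states per node. So there are $2^{O(d\log d)}$ of them, up to the names of the hidden nodes. Rounding the free parameters down to multiples of $\rho$ moves $p$ by at most $d\rho$ and leaves at most $(2/\rho)^{d-1}$ distributions per structure. Each of these is within $2d\rho$ of at most $(5d\rho N)^d$ empirical distributions.

The complete DAG is therefore beaten for at most $2^{O(d\log d)}\rho N^d$ empirical distributions, out of $\binom{N+d}d\ge(N/d)^d$. If $d\log d\le c\log N$ for a small constant $c$, it is optimal for at least one of them. Take the largest such $n$. The last node of the DAG has $n-1$ parents. □

## 6. Conclusions

This paper gives two parent bounds that lie below the best possible bound for the classical worst case. Under noise of any fixed rate, the MDL bound is $\log N-\frac32\log\log N+O(1)$, which is sharp and applies to every method that works from a cache. With hidden variables, a node with boundedly many states has $O(\sqrt{\log N})$ parents, for MDL and AIC and for all data.

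Both results are asymptotic, and their constants are too large to affect data sets of ordinary size. Theorem 1 is not proved for AIC, and expert constraints are not treated. Theorem 2 relies on the score charging only for parameters, so it does not cover versions of MDL that also encode the graph. The main open question is the true order of growth with hidden variables, which lies between $\log\log N$ and $\sqrt{\log N}$.
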